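\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bits}{\{-1,1\}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Par}{\mathsf{Par}}
\newcommand{\Thr}{\mathsf{Thr}}
\newcommand{\Tribes}{\mathsf{Tribes}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\eps}{\varepsilon}

\title{Resilience, monotonicity, and the hardness of agnostic learning\\ beyond statistical queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Dachman-Soled, Feldman, Tan, Wan and Wimmer showed that a function close to a resilient one is hard to learn agnostically with statistical queries, even when the noise rate is small. We give a reduction that yields such lower bounds for \emph{all} algorithms, starting from the standard problem of learning sparse parities with noise. It applies to every approximately resilient function, after taking a threshold of disjoint copies. As a result, if sparse noisy parities are hard, then for every class $\C$ the complexity of agnostically learning read-once thresholds over $\C$ under the uniform distribution is governed by the Fourier tails of $\C$. Any constant excess error achievable in time $n^a$ is achieved, up to a constant factor, by polynomial regression in time $n^{O(a\log a)}$.

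For monotone functions we obtain an unconditional equivalence. Monotone $k$-juntas can be learned to error $49\%$ from labels with $1\%$ noise in time $F(k)\poly(n)$ if and only if arbitrary $k$-juntas can be agnostically learned in time $F(k,\eps)\poly(n)$. Under the parity assumption, monotone read-once DNFs require time $n^{\Omega(\log n/\log\log n)}$, which is nearly tight. This holds even if every label is correct with probability at least $1-1/\log n$. The reduction draws the label first and then generates the example block by block, so that the expected label follows a martingale that tracks the target function.
\end{abstract}

\section{Introduction}

An agnostic learner \cite{Hau92,KSS94} sees random pairs $(x,y)$, with no promise about the labels, and competes with the best function in a class $\C$. Its hypothesis $H$ has \emph{excess error} $\kappa$ if
\[
\Pr[H(x)\ne y]\le\OPT+\kappa,\qquad \OPT=\min_{f\in\C}\Pr[f(x)\ne y].
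\]
We call $\OPT$ the noise rate. Unless stated otherwise, $x$ is uniform on $\bits^n$.

The main general algorithm for this problem is $\ell_1$ polynomial regression \cite{KKMS08}. Dachman-Soled et al.\ \cite{DFTWW15} explained why it is hard to beat. A function is \emph{$D$-resilient} if it is orthogonal to all polynomials of degree at most $D$. They showed that when regression of degree $D$ fails on a junta, the junta correlates with a bounded $D$-resilient function, and that labels drawn according to this function defeat every statistical query (SQ) algorithm of complexity $n^{o(D)}$. They also argued that the lower bounds that matter are those in which $\OPT$ is small, and they proved such bounds for monotone juntas.

These results concern one model of computation. For unrestricted algorithms, the usual source of hardness is the following problem.

\begin{definition}
In $\Par(n,d,\rho)$ we are given examples $(x,y)$ with $x$ uniform on $\bits^n$ and $\E[y\mid x]=\rho\prod_{i\in S}x_i$, where $|S|=d$. The goal is to find $S$.
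\end{definition}

The known algorithms take time $n^{\Theta(d)}$ \cite{Val15}. Our reductions are unconditional and work for every constant $\rho\in(0,1)$. To read them as lower bounds we use the standard conjecture.

\begin{hypothesis}\label{hyp}
There are constants $\rho,c\in(0,1)$ and $d_0$ such that, for $d_0\le d\le\log n$, no randomized algorithm solves $\Par(n,d,\rho)$ in time $O(n^{cd})$.
\end{hypothesis}

Earlier reductions from $\Par$ pass the noisy parity to the learner as the label \cite{KKMS08,Fel12}. This gives a small noise rate only if the class contains a function close to a parity. A monotone function has correlation at most $1/\sqrt d$ with a parity of size $d$, so for monotone classes the noise rate tends to $1/2$. In this paper we show how to use a noisy parity to generate labels that are close to functions with no such correlation.

We say that an algorithm \emph{tolerates noise $\alpha$} on $\C$ if, for all large $n$, it achieves error at most $1/2-1/n$ whenever $\OPT\le\alpha$. Any learner with constant excess error $\kappa<1/2-\alpha$ has this property. For a function $f$ of $k$ variables, $\C_f$ denotes the class obtained by placing these variables at $k$ distinct positions among $n$.

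\subsection{Resilience and computational hardness}

For a nonconstant function $h$ and a class $\C$, define the relative Fourier tails
\[
\sigma_h(D)=\Bigg(\frac{\sum_{|S|>D}\hat h(S)^2}{\sum_{|S|>0}\hat h(S)^2}\Bigg)^{1/2},
\qquad \sigma_\C(D)=\sup_{h\in\C}\sigma_h(D).
\]
Our first theorem converts a Fourier tail into hardness. It assumes nothing else about $h$.

\begin{theorem}\label{thm:lower}
Fix $h:\bits^\ell\to\R$ and an integer $D\ge3$ with $\sigma_h(D)>0$, and let $d=\lfloor D/(2\ln D)\rfloor$. Fix $\rho\in(0,1)$ and
\[
\alpha>\tfrac1\pi\arccos\Big(\sigma_h(D)\sqrt{1-1/D}\Big).
\]
For every sufficiently large constant $L$, the function
\[
f(x^1,\dots,x^L)=\sgn\sum_{j=1}^L\big(h(x^j)-\E h\big)
\]
has the following property. If an algorithm tolerates noise $\alpha$ on $\C_f$ in time $T(n)$, then $\Par(n,d,\rho)$ can be solved in time $\poly(n)\cdot T(\ell Ln)$. The degree of the polynomial is an absolute constant.
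\end{theorem}

Suppose that $h$ is Boolean and $\beta$-approximately $D$-resilient in the sense of \cite{DFTWW15}, meaning that it is within $\ell_1$ distance $\beta$ of a $D$-resilient function with values in $[-1,1]$. Then $\sigma_h(D)\ge1-\beta$ by Cauchy--Schwarz. Under Hypothesis~\ref{hyp}, every such $h$ therefore gives a lower bound of $n^{\Omega(D/\log D)}$ at noise rate $O(\sqrt{\beta+1/D})$.

The threshold gate adds little complexity of its own. For a class $\C$ of Boolean functions, let $\Thr(\C)$ consist of all functions $\sgn(w_0+\sum_jw_jh_j)$ in which the $h_j\in\C$ are applied to disjoint sets of variables. Known tools give the following upper bound.

\begin{theorem}\label{thm:upper}
For every $\C$, $D\ge 1$ and $\eps\in(0,1/2)$, polynomial regression of degree $O(D\eps^{-2}\log(1/\eps))$ learns $\Thr(\C)$ with excess error $O(\sigma_\C(D)+\eps)$.
\end{theorem}

Together, the two theorems show that regression is close to optimal among all algorithms for these classes.

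\begin{corollary}\label{cor:opt}
Assume Hypothesis~\ref{hyp} for constant $d$, and let $\C$ be any class of Boolean functions. Suppose some algorithm learns $\Thr(\C)$ with constant excess error $\kappa\in(0,1/2)$ in time $O(n^a)$, where $a\ge2$. Then polynomial regression of degree $O(a\log a\cdot\kappa^{-2}\log(1/\kappa))$ learns it with excess error $O(\kappa)$.
\end{corollary}

The obstacle to a reduction with small noise is that it must label its examples almost correctly without knowing which variables are relevant. A noisy parity lets it tilt the distribution of those variables only slightly. We therefore use many blocks of hidden variables, draw the label first, and tilt one block at a time. Each tilt is chosen according to the hidden values in the \emph{earlier} blocks. This is allowed because, in a hybrid argument, the reduction picks the earlier positions itself and uses its input only for the current block. The adaptivity lets the small tilts add up to an almost deterministic label, while the marginal distribution of the example stays exactly uniform.

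\subsection{Learning monotone juntas and DNFs}

Without noise, monotone juntas are easy to learn, since every relevant variable correlates with the label. Dachman-Soled et al.\ asked whether this advantage over general juntas survives agnostic noise, and showed that it does not for SQ algorithms. We answer the question for all algorithms, with no assumption. Below, $F$ stands for an arbitrary function, and the degree of $\poly(n)$ may not depend on the other parameters.

\begin{theorem}\label{thm:equiv}
For every fixed $\alpha\in(0,1/2)$, the following are equivalent.
\begin{enumerate}
\item Some algorithm tolerates noise $\alpha$ on monotone $k$-juntas in time $F(k)\poly(n)$.
\item $\Par(n,d,\rho)$ can be solved in time $F(d,\rho)\poly(n)$.
\item Arbitrary $k$-juntas can be learned with excess error $\eps$ in time $F(k,\eps)\poly(n)$.
\end{enumerate}
\end{theorem}

In particular, some hardness assumption on noisy parities is necessary for any lower bound of this kind. The hard monotone function can be taken to be $\Tribes$, a disjunction of disjoint monotone conjunctions of equal width. For this function the reduction is quantitative, and the noise can be made very mild. Labels have \emph{Massart noise} $\alpha$ if there is a function $f$ in the class with $\Pr[y\ne f(x)\mid x]\le\alpha$ for every $x$.

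\begin{theorem}\label{thm:tribes}
For every $\rho\in(0,1)$ there is a constant $C$ such that the following holds for all $d\ge2$ and $\alpha\in(0,1/10]$. There is a $\Tribes$ function $f$ on $k\le(d/\alpha)^{Cd}$ variables such that any algorithm that tolerates noise $\alpha$ on $\C_f$ in time $T(\cdot)$ yields an algorithm for $\Par(n,d,\rho)$ with running time $\poly(kn)\,T(kn)$.

With $k\le(d\log n/\alpha)^{Cd}$, the same holds for algorithms that only tolerate Massart noise $\alpha$.
\end{theorem}

Taking $d=\Theta(\log k/\log\log k)$ gives the following bounds.

\begin{corollary}\label{cor:tribes}
Assume Hypothesis~\ref{hyp}. For all sufficiently large $k\le\sqrt n$, tolerating noise $1/\log k$ on monotone read-once DNFs with $k$ relevant variables requires time $n^{\Omega(\log k/\log\log k)}$. Tolerating Massart noise $1/\log n$ on monotone read-once DNFs requires time $n^{\Omega(\log n/\log\log n)}$.
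\end{corollary}

Regression learns these DNFs with any constant excess error in time $n^{O(\log k)}$ \cite{LMN93,KKMS08}, so the exponents are tight up to the doubly logarithmic factor. The same class is learnable in polynomial time without noise \cite{KLV94}. In Appendix~\ref{app:product} we also obtain hardness at small noise for intersections of halfspaces under the Gaussian distribution.

\subsection{Related work}

The SQ characterization of \cite{DFTWW15} was extended to Gaussian space in \cite{DKPZ21}, and applied to intersections of halfspaces in \cite{HSSV22}. Lower bounds for unrestricted algorithms have been proved one class at a time: from noisy parities in \cite{KKMS08,Fel12,KK14}, and from lattice problems in \cite{DKR23,Tie23}. For a fixed marginal distribution, the superpolynomial bounds in these works have excess error tending to zero. Hardness at small noise is known for halfspaces when the marginal is arbitrary \cite{Dan16,Tie23}. We know of no earlier reduction that starts from an arbitrary resilient function, and of none that gives hardness for monotone juntas at a noise rate bounded away from $1/2$.

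Monotone circuits are cryptographically hard to learn without noise \cite{DLMSWW09}. Those bounds are subexponential in the number of relevant variables, so they do not apply to juntas. Recently, Foroughmand-Araabi and Goliaei \cite{FG26} proved an SQ lower bound for noiseless monotone DNF, and Vardi \cite{Var26} derived hardness for general juntas from LWE. With membership queries, Gheorghiu \cite{Ghe27} agnostically learns all DNFs in polynomial time for constant excess error. By Corollary~\ref{cor:tribes}, the queries are needed even for monotone read-once formulas.

Our proofs use several standard tools. The hybrid argument goes back to \cite{GM84}. Transforming a planted instance entry by entry is common in average-case reductions; see, e.g., \cite{BBH18}. Lemma~\ref{lem:track} rests on a discrete form of It\^o's formula. The proof of Theorem~\ref{thm:upper} combines \cite{BOW10} with the passage from noise sensitivity to $\ell_1$ approximation in \cite{FKV20}. The implication from (2) to (3) in Theorem~\ref{thm:equiv} follows the argument of \cite{FGKP09}. The choice of $\Tribes$ as a nearly resilient monotone function is from \cite{DFTWW15}.

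\subsection{Preliminaries}

We write $\chi_S(x)=\prod_{i\in S}x_i$ and $\hat h(S)=\E[h\chi_S]$, and we set $\sgn(0)=1$. Densities and norms are taken with respect to the underlying product distribution. Examples are \emph{labeled by} a function $g$ with values in $[-1,1]$ if $\E[y\mid x]=g(x)$. A Boolean function $f$ then has error $\|f-g\|_1/2$. If $\E g=0$, such an example can be generated by choosing $y$ uniformly and then drawing $x$ with density $1+yg$.

Learners succeed with probability at least $2/3$ and may output any hypothesis. Their running time also bounds the time needed to evaluate the hypothesis. We use two known results.

\begin{theorem}[\cite{KKMS08}]\label{thm:kkms}
If every $f\in\C$ is within $\ell_1$ distance $\Delta$ of a polynomial of degree $D$, then regression of degree $D$ learns $\C$ with excess error $\Delta/2+\eps$ in time $\poly(n^D,1/\eps)$.
\end{theorem}

\begin{theorem}[\cite{Per04,BOW10}]\label{thm:peres}
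A linear threshold function of independent, arbitrarily biased bits changes its value with probability $O(\sqrt\delta)$ when each bit is independently resampled with probability $\delta$.
\end{theorem}

\section{A Computational Characterization of Agnostic Learning}\label{sec:char}

We first identify a family of label functions that are as hard to learn as noisy parities (Lemma~\ref{lem:reduction}). We then show that a threshold of many copies of any function with a large Fourier tail is close to a member of this family.

For $s\in[n]^d$, let $\cO_s$ be an oracle that returns independent tables $x\in\bits^{d\times n}$ with density
\[
1+\rho\prod_{i=1}^dx_{i,s_i}.
\]
Negating the first row of such a table replaces $\rho$ by $-\rho$. Let $\cO_\emptyset$ be the oracle that returns uniform tables.

Let $\Omega=\Omega_1\times\dots\times\Omega_d$ be a product of probability spaces. We call an element of $\Omega$ a \emph{block}, and its components \emph{parts}. Outside Appendix~\ref{app:product}, each $\Omega_i$ is a Boolean cube. An \emph{$\Omega$-table} is a $d\times n$ array $\omega$ with $\omega_{i,v}\in\Omega_i$. Its \emph{null distribution} has independent entries. We write $\omega[s]=(\omega_{1,s_1},\dots,\omega_{d,s_d})$ for the block at position $s$.

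\begin{definition}
A function $\psi:\Omega\to\R$ is \emph{plantable} if there is an oracle procedure that outputs an $\Omega$-table with the following distribution. With oracle $\cO_\emptyset$, it is the null distribution. With oracle $\cO_s$, for any $s$, it has density $1+\psi(\omega[s])$.
\end{definition}

The procedure is not told $s$. The zero function is plantable. So is every convex combination of plantable functions, since we may choose one of their procedures at random.

\begin{lemma}\label{lem:product}
If $\varphi_i:\Omega_i\to[-1,1]$ has mean zero for each $i$, then $\pm\rho\prod_i\varphi_i$ is plantable.
\end{lemma}

\begin{proof}
Draw a table $x$ from the oracle, and negate its first row if the sign is negative. Independently for each entry, draw $\omega_{i,v}$ with density $1+x_{i,v}\varphi_i$. With oracle $\cO_s$, the density of the output is
\[
\E_x\Big[\Big(1\pm\rho\prod_ix_{i,s_i}\Big)\prod_{i,v}\big(1+x_{i,v}\varphi_i(\omega_{i,v})\big)\Big]
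=1\pm\rho\prod_i\varphi_i(\omega_{i,s_i}),
\]
where the expectation is over uniform $x$. With oracle $\cO_\emptyset$, the same calculation gives $1$.
\end{proof}

The next definition plays the role that resilience plays for SQ algorithms.

\begin{definition}\label{def:seq}
A function $g:\Omega^L\to(-1,1)$ is \emph{sequentially plantable} if there are functions $g_j:\Omega^j\to(-1,1)$, with $g_0=0$ and $g_L=g$, such that the following holds. For every $j\in[L]$, every $y\in\bits$ and every value of the first $j-1$ blocks,
\begin{equation}\label{eq:psi}
\psi_j=\frac{1+yg_j}{1+yg_{j-1}}-1=\frac{y(g_j-g_{j-1})}{1+yg_{j-1}}
\end{equation}
is a plantable function of the $j$th block. Given $j$, $y$ and the earlier blocks, the planting procedure must run in expected time $\poly(kn)$, where $k$ is the number of variables of $g$.
\end{definition}

\begin{lemma}\label{lem:reduction}
Let $g$ be a sequentially plantable function of $k$ variables, and let $A$ be an algorithm that runs in time $T$ in dimension $kn$. Suppose that, given examples labeled by $g$ at any $k$ positions, $A$ outputs with probability at least $1/2$ a hypothesis of error at most $1/2-1/(2kn)$. Then $\Par(n,d,\rho)$ can be solved in time $e^d\poly(kn/\rho)\,T$.
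\end{lemma}

\begin{proof}
View an input of dimension $kn$ as a sequence of $\Omega$-tables $\omega^1,\dots,\omega^L$. For $0\le j\le L$, define experiment $j$ as follows. Choose $s^1,\dots,s^j\in[n]^d$ uniformly, once for the whole experiment. Each example then consists of independent null tables and a label with mean
\[
g_j(\omega^1[s^1],\dots,\omega^j[s^j]).
\]

Consider the test that runs $A$, measures the error of its hypothesis on $O((kn)^2)$ fresh examples, and accepts if this error is at most $1/2-1/(4kn)$. We cut off $A$, and each evaluation of the hypothesis, after $T$ steps. Let $p_j$ be the probability of acceptance in experiment $j$. By assumption and a Chernoff bound, $p_L\ge0.45$. In experiment $0$ the labels are independent fair coins, so $p_0\le0.05$.

\medskip\noindent\textbf{Distinguishing the oracles.}
Given an unknown oracle, choose $j\in[L]$ and $s^1,\dots,s^{j-1}$ uniformly, and run the test on examples generated as follows.
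\begin{enumerate}
\item Choose $y\in\bits$ uniformly.
\item For $i=1,\dots,j-1$ in turn, generate $\omega^i$ by planting $\psi_i$ with a simulated oracle $\cO_{s^i}$. Read the block $\omega^i[s^i]$. Together with $y$ and the earlier blocks, it determines $\psi_{i+1}$.
\item Generate $\omega^j$ by planting $\psi_j$ with the unknown oracle.
\item Draw $\omega^{j+1},\dots,\omega^L$ from the null distribution.
\end{enumerate}
Suppose the oracle is $\cO_s$ with $s$ uniform, and put $s^j=s$. By \eqref{eq:psi}, the density of the tables given $y$ is
\[
\prod_{i\le j}(1+\psi_i)=1+yg_j.
\]
This is exactly experiment $j$. If the oracle is $\cO_\emptyset$, the density is $1+yg_{j-1}$, which is experiment $j-1$. The two acceptance probabilities therefore differ by
\[
\frac1L\sum_{j=1}^L(p_j-p_{j-1})\ge\frac{0.4}{L}.
\]
In each run of this distinguisher, apply a fresh random permutation to each row of the oracle's tables, keeping the permutations fixed during the run. The acceptance probability is then the same for every $s$, so the gap holds for every $s$.

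\medskip\noindent\textbf{Finding the parity.}
Given an instance of $\Par(n,d,\rho)$, assign each variable to one of $d$ rows at random. Pad the rows to length $n$ with fresh random bits, and multiply the first row by the label. With probability $d!/d^d\ge e^{-d}$, the set $S$ has one element in each row, and we have implemented some $\cO_s$.

Now suppose that, before forming the table, we overwrite the $v$th variable of each example by a fresh random bit. If $v\notin S$ the oracle is still $\cO_s$, and if $v\in S$ it becomes $\cO_\emptyset$. Estimating the acceptance probability to within $0.05/L$, with and without overwriting each variable, therefore recovers $S$. We repeat this for $O(e^d)$ assignments to rows, and check each candidate by measuring its correlation with the label.
\end{proof}

Lemma~\ref{lem:product} allows only a small multiple of a complicated function to be planted. The next lemma shows that small multiples suffice to produce an almost Boolean label.

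\begin{lemma}\label{lem:track}
Fix a bounded function $\gamma:\Omega\to\R$ with mean $0$ and variance $1$. Suppose that, for some $c_0>0$, the function $c\gamma$ is plantable in polynomial time whenever $|c|\le c_0$. For every $\eps>0$ and all sufficiently large $L$, there is a sequentially plantable $g:\Omega^L\to(-1,1)$ with
\[
\Big\|g-\sgn\sum_{j=1}^L\gamma_j\Big\|_1\le\eps,
\]
where $\gamma_j$ denotes $\gamma$ applied to the $j$th block.
\end{lemma}

\begin{proof}
Fix a small $\delta>0$, and let $N$ be a standard Gaussian. For $t\in[0,1]$ and $w\in\R$, put
\[
u(t,w)=(1-3\delta)\,\E\,\sgn\big(w+\sqrt{1+\delta-t}\,N\big).
\]
Then $u(0,0)=0$, $|u|\le1-3\delta$, and $u_t+\frac12u_{ww}=0$. Every partial derivative of $u$ is bounded, because $1+\delta-t\ge\delta$. Implicit constants below depend on $\delta$ and $\gamma$, but not on $L$. Define
\[
W_j=\frac1{\sqrt L}\sum_{i\le j}\gamma_i,\qquad
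V_j=\frac1{\sqrt L}\sum_{i\le j}u_w\Big(\frac{i-1}L,W_{i-1}\Big)\gamma_i.
\]
Apply Taylor's theorem to each step of $u(j/L,W_j)$, with remainder $O(L^{-3/2})$. Summing and using $u_t=-\frac12u_{ww}$ gives
\[
u\Big(\frac jL,W_j\Big)-V_j=\frac1{2L}\sum_{i\le j}u_{ww}\Big(\frac{i-1}L,W_{i-1}\Big)(\gamma_i^2-1)+O(L^{-1/2}).
\]
The first term on the right is a martingale whose final variance is $O(1/L)$. By Doob's inequality, with probability $1-O(1/L)$,
\begin{equation}\label{eq:close}
|u(j/L,W_j)-V_j|\le\delta\quad\text{for all }j\le L.
\end{equation}

Let $\tau$ be the first $j$ with $|V_j|>1-2\delta$, or $L$ if there is none, and set $g_j=V_{\min(j,\tau)}$. The steps have size $O(L^{-1/2})$, so $|g_j|\le1-\delta$ everywhere when $L$ is large. Whether $\tau\ge j$ is determined by the first $j-1$ blocks. Hence the function \eqref{eq:psi} equals $c\gamma_j$, where $c=O(L^{-1/2})$ depends only on $y$ and those blocks. For large $L$ we have $|c|\le c_0$, so $g=g_L$ is sequentially plantable.

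When \eqref{eq:close} holds, $|V_j|\le1-2\delta$ for all $j$, and so $|g-u(1,W_L)|\le\delta$. By the central limit theorem,
\[
\limsup_{L\to\infty}\|g-\sgn(W_L)\|_1\le\delta+\E\,|u(1,N)-\sgn(N)|.
\]
The right side tends to $0$ with $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Normalize $h$ to have mean $0$ and variance $1$. Assign its variables to $d$ parts independently and uniformly. A set of more than $D$ variables misses some part with probability at most $de^{-D/d}\le1/D$. So there is a partition for which
\[
h^{\rm top}=\sum_{S\text{ meets every part}}\hat h(S)\chi_S
\]
has norm $\sigma=\|h^{\rm top}\|_2\ge\sigma_h(D)\sqrt{1-1/D}$. Let $\Omega_i$ be the cube on the $i$th part, and let $\gamma=h^{\rm top}/\sigma$.

Each character in $\gamma$ is a product of $d$ mean-zero $\bits$-valued functions, one on each part. By Lemma~\ref{lem:product} and convexity, $c\gamma$ is plantable whenever $|c|\le\rho/\sum_S|\hat\gamma(S)|$. Let $g$ be the function given by Lemma~\ref{lem:track}.

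We have $\E[h\gamma]=\sigma$, and two standard Gaussians with correlation $\sigma$ have different signs with probability $\arccos(\sigma)/\pi$. By the two-dimensional central limit theorem,
\[
\Pr\Big[f\ne\sgn\sum_j\gamma_j\Big]\longrightarrow\frac{\arccos\sigma}\pi<\alpha
\qquad\text{as }L\to\infty.
\]
Thus $\|f-g\|_1/2\le\alpha$ if $\eps$ is small and $L$ is large. Examples labeled by $g$ then have $\OPT\le\alpha$ with respect to $\C_f$, and Lemma~\ref{lem:reduction} applies.
\end{proof}

We turn to the matching upper bound.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $f=\sgn(w_0+\sum_jw_jh_j)\in\Thr(\C)$, with each $h_j$ nonconstant. Obtain $x'$ from $x$ by resampling each coordinate with probability $r=\eps^2/D$. The correlation between $h_j(x)$ and $h_j(x')$ is $1-\delta_j$, where
\[
\delta_j=\frac{\sum_{S\ne\emptyset}\hat h_j(S)^2\big(1-(1-r)^{|S|}\big)}{\sum_{S\ne\emptyset}\hat h_j(S)^2}
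\le\min\{1,\ \eps^2+\sigma_\C(D)^2\}.
\]
The joint law of two bits is determined by their marginals and their correlation. So the bits $h_j(x')$ are distributed as if each $h_j(x)$ had been independently resampled with probability $\delta_j$. By the biased Fourier expansion, the probability that a Boolean function changes is nondecreasing in each $\delta_j$. Theorem~\ref{thm:peres} now gives $\Pr[f(x)\ne f(x')]=O(\sigma_\C(D)+\eps)$.

Let $\tilde f(x)=\E[f(x')\mid x]$. Then $\|f-\tilde f\|_1=2\Pr[f(x)\ne f(x')]$. Truncating $\tilde f$ at degree $D'=\lceil\ln(1/\eps)/r\rceil$ changes it by at most $(1-r)^{D'}\le\eps$ in $\ell_2$, and hence in $\ell_1$. Theorem~\ref{thm:kkms} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
Choose $D=O(a\log a)$ so large that, for $d=\lfloor D/(2\ln D)\rfloor$, the running time $n^{a+O(1)}$ in Theorem~\ref{thm:lower} would contradict Hypothesis~\ref{hyp}. Suppose some $h\in\C$ has $\sigma_h(D)>4\kappa$. Since $\arccos z\le\pi/2-z$ on $[0,1]$,
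\[
\tfrac1\pi\arccos\big(\sigma_h(D)\sqrt{1-1/D}\big)\le\tfrac12-\tfrac{4\kappa}{\pi}\sqrt{2/3}<\tfrac12-\kappa.
\]
Theorem~\ref{thm:lower} then applies with some $\alpha<1/2-\kappa$, and its function $f$ lies in $\Thr(\C)$. This is a contradiction. Hence $\sigma_\C(D)\le4\kappa$, and we apply Theorem~\ref{thm:upper} with $\eps=\kappa$.
\end{proof}

\section{Monotonicity and planting}

Theorem~\ref{thm:lower} already gives hard monotone juntas: take $h$ to be a wide conjunction. To obtain a DNF we must replace the threshold by a disjunction. Small tilts no longer suffice, because a negative label must make every term almost certainly false. In Section~\ref{sec:and} we show how to multiply or divide the probability of a hidden conjunction by a large factor. In Section~\ref{sec:tribes} we use this to approximate $\Tribes$, and in Section~\ref{sec:finish} we deduce Theorems~\ref{thm:tribes} and~\ref{thm:equiv}.

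\subsection{Planting a conjunction}\label{sec:and}

Let $\Omega_i=\bits^b$ for each $i$, and put $p=2^{-b}$. Let $a_i\in\{0,1\}$ indicate that the $i$th part is the all-ones string. Define
\[
h=\prod_{i=1}^da_i,\qquad \gamma=\prod_{i=1}^d\frac{a_i-p}{1-p}.
\]
Thus $h$ is a conjunction of $bd$ variables. The function $\gamma$ has mean zero and equals $1$ where $h=1$. Elsewhere, $|\gamma|\le p/(1-p)$.

\begin{lemma}\label{lem:and}
The function $c\gamma$ is plantable whenever $(1-\rho)^b\le1+c\le(1+\rho)^b$.
\end{lemma}

\begin{proof}
By convexity it suffices to treat the two endpoints. Let $\theta=\pm\rho$. Draw $b$ tables from the oracle, negating their first rows if $\theta<0$, and stack them into one $\Omega$-table $\omega$. With oracle $\cO_s$, its density is
\[
\prod_{t=1}^b\Big(1+\theta\prod_i(\omega_{i,s_i})_t\Big)
=\sum_{R\subseteq[b]}\theta^{|R|}\prod_i\chi_R(\omega_{i,s_i}).
\]
Now replace every entry other than the all-ones string by an independent uniform string other than the all-ones string. This preserves the null distribution. It replaces the density above by its conditional expectation given which entries are all ones.

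For $R\ne\emptyset$, the conditional expectation of $\chi_R$ is $1$ when $a_i=1$ and $-1/(2^b-1)$ when $a_i=0$. In both cases it equals $(a_i-p)/(1-p)$. The new density is therefore
\[
1+\big((1+\theta)^b-1\big)\,\gamma(\omega[s]).\qedhere
\]
\end{proof}

\subsection{$\Tribes$ is close to a sequentially plantable function}\label{sec:tribes}

Let $q=p^d=\E h$ and $L=\lfloor(\ln2)/q\rfloor$. Write $h_j$ and $\gamma_j$ for $h$ and $\gamma$ applied to the $j$th block. Let $f:\Omega^L\to\bits$ equal $1$ if some $h_j=1$, and $-1$ otherwise. This is a $\Tribes$ function on $k=bdL$ variables.

We use Freedman's inequality \cite{Fre75}. It states that if a martingale $Z$ has increments of magnitude at most $R$, and its conditional variances always sum to at most $V$, then
\[
\Pr\Big[\max_j|Z_j-Z_0|\ge t\Big]\le2\exp\Big(-\frac{t^2}{2(V+Rt)}\Big).
\]

\begin{lemma}\label{lem:tribes}
Let $0<\delta\le1/50$ and $\lambda\ge1$, and suppose that
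\begin{equation}\label{eq:b}
(1+\rho)^b\ge1/\delta\qquad\text{and}\qquad 2^b\ge72\,d\lambda/\delta^2.
\end{equation}
Then there is a sequentially plantable $g$ with $\Pr[\,|f-g|>5\delta\,]\le2e^{-\lambda}$.
\end{lemma}

\begin{proof}
Let $M_j$ be the expectation of $f$ given the first $j$ blocks. It equals $1$ if one of the first $j$ terms is true, and $1-2(1-q)^{L-j}$ otherwise. Hence
\[
M_j-M_{j-1}=D_j(h_j-q),\qquad D_j=2(1-q)^{L-j}\prod_{i<j}(1-h_i)\in[0,2].
\]
Also $-L\ln(1-q)$ is within $q$ of $\ln2$, so $|M_0|\le2q\le\delta/2$.

We follow this martingale with $\gamma_j$ in place of $h_j-q$. Put
\[
W_j=\sum_{i\le j}D_i\gamma_i,\qquad Z_j=W_j-M_j.
\]
Then $Z$ is a martingale with $|Z_0|\le\delta/2$ and increments $D_j(\gamma_j-h_j+q)$. Since $|\gamma-h|\le p/(1-p)$ everywhere, the increments have magnitude at most $6p\le\delta$. Moreover $\E\gamma^2=q(1-p)^{-d}$ and $\E[\gamma h]=q$, so
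\[
\E(\gamma-h+q)^2=q(1-p)^{-d}-q-q^2\le2dpq,
\]
where we used $dp\le1/2$. The conditional variances of $Z$ thus sum to at most $4L\cdot2dpq\le8dp$. Freedman's inequality with $t=\delta/2$ gives
\begin{equation}\label{eq:freedman}
\Pr\Big[\max_j|Z_j|>\delta\Big]\le2\exp\Big(-\frac{\delta^2}{8(8dp+3p\delta)}\Big)
\le2\exp\Big(-\frac{\delta^2}{72dp}\Big)\le2e^{-\lambda}.
\end{equation}

Let $\tau$ be the first $j$ with $|Z_j|>\delta$, or $L$ if there is none, and define
\[
g_j=(1-4\delta)\,W_{\min(j,\tau)},\qquad g=g_L.
\]
For $j\le\tau$ we have $|W_j|\le|M_j|+|Z_j|\le1+2\delta$. Therefore $|g_j|\le1-2\delta$ at every point. Outside the event in \eqref{eq:freedman} we have $g=(1-4\delta)(f+Z_L)$, which gives $|f-g|\le5\delta$.

It remains to check Definition~\ref{def:seq}. Clearly $g_0=0$. Fix $y$ and the first $j-1$ blocks. They determine $D_j$ and whether $\tau\ge j$, so $\psi_j=c\gamma_j$ for a constant $c$. Evaluate \eqref{eq:psi} at the all-ones block, where $\gamma_j=1$:
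\[
1+c=\frac{1+yg_j}{1+yg_{j-1}}\in[\delta,1/\delta].
\]
By \eqref{eq:b} we have $(1+\rho)^b\ge1/\delta$ and $(1-\rho)^b\le(1+\rho)^{-b}\le\delta$. So Lemma~\ref{lem:and} shows that $\psi_j$ is plantable. The formulas above compute $c$ in time $\poly(k)$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:tribes} and~\ref{thm:equiv}}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:tribes}]
Apply Lemma~\ref{lem:tribes} with $\delta=\alpha/5$ and the least $b$ satisfying \eqref{eq:b}. With constants depending on $\rho$, we have $b=O(\log(d\lambda/\alpha))$ and
\[
e^d\le k\le(d\lambda/\alpha)^{O(d)}.
\]
For the first statement, take $\lambda=\ln(4/\alpha)$. Then $k\le(d/\alpha)^{O(d)}$ and
\[
\|f-g\|_1/2\le5\delta/2+2e^{-\lambda}=\alpha.
\]
Lemma~\ref{lem:reduction} gives the required algorithm.

For the second statement, let $T=T(kn)$. We may assume $T\le n^d$, since otherwise exhaustive search solves $\Par(n,d,\rho)$ in the stated time. Take $\lambda=C'd\ln(nd/\alpha)$ for a large constant $C'$. Then $k\le(d\log n/\alpha)^{O(d)}$ and
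\[
2e^{-\lambda}\le\min\Big\{\frac1{6T},\ \frac1{2kn}\Big\}.
\]
Let $g'$ equal $g$ where $|f-g|\le5\delta$, and $f$ elsewhere. Examples labeled by $g'$ have Massart noise at most $\alpha/2$, so the learner succeeds on them. An example labeled by $g$ is within total variation distance $2e^{-\lambda}$ of one labeled by $g'$, and the learner sees at most $T$ examples. On examples labeled by $g$ it therefore outputs, with probability at least $2/3-1/6$, a hypothesis of error at most $1/2-1/(kn)+1/(2kn)$. Lemma~\ref{lem:reduction} applies again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Theorem~\ref{thm:tribes}, applied with noise rate $\min(\alpha,1/10)$, shows that (1) implies (2), because its $k$ depends only on $d$, $\rho$ and $\alpha$. (The case $d=1$ of (2) is trivial.) Taking $\eps<1/2-\alpha$ shows that (3) implies (1). That (2) implies (3) is shown in Appendix~\ref{app:juntas}.
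\end{proof}

\section{Conclusions}

Resilience yields hardness of agnostic learning at small noise for arbitrary algorithms, under the same assumption that had been used for noise rates near $1/2$. For read-once thresholds over any class, this shows that polynomial regression is nearly optimal. For juntas, it shows that any constant amount of noise removes the advantage of monotonicity.

Our results fall short of the SQ theory of \cite{DFTWW15} in two respects. First, Theorem~\ref{thm:lower} needs a threshold of many copies of $h$. We do not know whether every approximately resilient function is hard on its own, and our method needs many blocks because each contributes only a little. Second, the exponent $\log k/\log\log k$ is nearly tight for read-once DNFs, but for general monotone $k$-juntas the SQ exponent is about $\sqrt k$. We do not know how to reach it from noisy parities.

\appendix

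\section{Extension to the Gaussian Distribution}\label{app:product}

Lemmas~\ref{lem:product}, \ref{lem:reduction} and~\ref{lem:track} use nothing about the spaces $\Omega_i$ except that we can sample from them. The densities in Lemma~\ref{lem:product} can then be sampled by rejection. We give one application, in the usual model where real numbers can be sampled and manipulated exactly.

\begin{theorem}
For all $d$ and all $\rho,\alpha\in(0,1)$ there is a constant $m$ with the following property. If an algorithm tolerates noise $\alpha$ on intersections of $m$ halfspaces under the standard Gaussian distribution in time $T(n)$, then $\Par(n,d,\rho)$ can be solved in time $\poly(n)\,T(O(n))$.
\end{theorem}

\begin{proof}
Let each $\Omega_i$ be $\R$ with the standard Gaussian measure. Put $X_i=e^{tz_i-t^2/2}$ and $h=\prod_{i=1}^dX_i$. The function $h$ is convex, with mean $1$ and variance $e^{dt^2}-1$. Its correlation with $\prod_i(X_i-1)$ is
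\[
\Big(\frac{(e^{t^2}-1)^d}{e^{dt^2}-1}\Big)^{1/2}\ge(1-e^{-t^2})^{d/2}.
\]
Let $\gamma$ be the product over $i$ of the centered functions $\min(X_i,R)-\E\min(X_i,R)$, scaled to have variance $1$. By taking $t$ and then $R$ large, we make the correlation of $\gamma$ with $h$ as close to $1$ as we wish. By Lemma~\ref{lem:product}, all sufficiently small multiples of $\gamma$ are plantable.

As in the proof of Theorem~\ref{thm:lower}, for large $L$ the function $f=\sgn\sum_{j\le L}(h(z^j)-1)$ has error at most $\alpha/2$ on examples labeled by some sequentially plantable $g$. Up to a null set, $-f$ is the $\pm1$ indicator of the closed convex set $\{\sum_jh(z^j)\le L\}$. This set is a countable intersection of halfspaces, so some finite intersection differs from it in measure at most $\alpha/2$. The function $-g$ is also sequentially plantable, and we apply Lemma~\ref{lem:reduction} to it.
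\end{proof}

\section{From Noisy Parities to All Juntas}\label{app:juntas}

For completeness we show that (2) implies (3) in Theorem~\ref{thm:equiv}, using the projection method of \cite{FGKP09}. Let the examples be labeled by $g$, and put $\theta=\eps2^{-k}$. Let $T$ bound the time needed to solve $\Par(n,d,\theta)$ for all $d\le k$. We first find every nonempty set $S$ with $|S|\le k$ and $|\hat g(S)|\ge\theta$.

Let $r=2\lceil\log_2(100T)\rceil+1$. Choose $v^1,\dots,v^r\in\bits^n$ and $c_1,\dots,c_r\in\bits$ uniformly. For each example $(x,y)$, pick a fresh uniform $I\subseteq[r]$ and output
\[
\Big(x\prod_{i\in I}v^i,\ \ y\prod_{i\in I}c_i\Big),
\]
where vectors are multiplied coordinatewise. The new label function keeps exactly those terms $\hat g(S)\chi_S$ for which $\chi_S(v^i)=c_i$ for all $i$. Each set is kept with probability $2^{-r}$, and these events are pairwise independent. So with probability at least $2^{-r-1}$, a given $S$ is kept and the other kept terms have total $\ell_2$ norm at most $2^{(1-r)/2}\le1/(100T)$.

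Guess a number $\beta$ with $|\beta|\ge\theta$ that is within $1/(100T)$ of $\hat g(S)$. Multiply each label by an independent sign of mean $\theta/\beta$. The label function is now within $1/(50T)$ of $\theta\chi_S$ in $\ell_1$, so the parity algorithm for $d=|S|$ returns $S$ with probability at least $1/2$. After $\poly(T,k,1/\theta)$ repetitions we have, with high probability, found every such $S$. By estimating coefficients we discard the candidates with $|\hat g(S)|<\theta/2$. At most $4/\theta^2$ sets remain. Let $J$ be their union.

Write $g_K=\E[g\mid x_K]$. If $f$ is a Boolean function of the variables in $K$, and $|K|\le k$, then every coefficient of $g_K-g_{K\cap J}$ has magnitude less than $\theta$. Hence
\[
\E[fg]\le\|g_K\|_1\le\|g_{K\cap J}\|_1+2^k\theta\le\|g_J\|_1+\eps.
\]
So the function $\sgn(g_J)$ has error at most $\OPT+\eps/2$. Since $|J|\le4k/\theta^2$, we can find a function of $x_J$ whose error exceeds this by at most $\eps/2$, using a number of examples that depends only on $k$ and $\eps$. \qed

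\end{document}
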